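# Universally Optimal Distributed Weighted Least-squares Estimation for Bounded-degree Planar Networks with Vector Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds are needed for weighted least-squares (WLS) estimation from self and edge measurements on each individual planar network of bounded degree Δ. The topology is known, messages have $O(\log n)$ bits, local computation is free, and the measurement system is polynomially conditioned. We introduce a routing parameter $\tau(G)$ of the network. For variables of any fixed dimension, a deterministic algorithm computes every WLS estimate and local error covariance to inverse-polynomial accuracy in $O(\tau(G)\log^6n)$ rounds. For every fixed dimension $q\ge9\Delta$, we prove a converse on every such network: no algorithm is faster by more than a polylogarithmic factor. This holds even if the algorithm is randomized, is designed for that network, and only has to reach relative error $1/2$. Networks with the same order of size, treewidth and diameter $D$ can need about $D$ or about $D^2$ rounds.

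## 1 Introduction

In networked estimation, each node must find its own part of the global WLS estimate by exchanging short messages with its neighbours. On an acyclic network, the algorithm of Marelli and Fu [2] finishes in a number of rounds equal to the diameter, which cannot be improved. Yang, Zhang and Fu [1] identified this algorithm with Gaussian belief propagation (BP). They proved that it converges on loopy networks with scalar variables, and conjectured a similar result for vector variables. A spectral convergence test for vector BP is given in [3], and a numerical example of instability is reported in [4].

Behind these convergence questions lies a more basic one: *on a given loopy network, how fast can any distributed algorithm find the WLS estimate?*

For scalar relative measurements, the information matrix is a grounded Laplacian and the answer is essentially known. Following Forster et al. [5], Anagnostides et al. [6] gave a solver within a factor $n^{o(1)}$ of optimal on every known network. On planar networks it takes $Dn^{o(1)}$ rounds. Optimality on every network is called *universal optimality* [8]. These solvers depend on Laplacian structure, whereas even mild vector generalizations of Laplacians can encode arbitrary linear systems [7].

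We answer the question for vector variables on planar networks of bounded degree Δ, in the model of Section 2. The contributions are the following.

- We define a parameter $\tau(G)$ and give an algorithm that computes all estimates and local error covariances in $O(\tau(G)\log^6n)$ rounds (Theorem 1). The key observation is that, in the plane, any ability to route the entries of a matrix gives an equal ability to multiply matrices.
- For fixed dimension $q\ge9\Delta$, every algorithm needs $\tau(G)/\mathrm{polylog}\,n$ rounds on every such network (Theorem 2).
- We show by example that size, diameter and treewidth together do not determine the answer.

The algorithm is a form of parallel nested dissection [10, 11], with the covariance recursion of [12]. The lower bound uses the simulation method of [9] and the routing duality of [8]. Our hierarchy is a variant of Räcke's [13], and our crossbars adapt the planar grid argument of [14].

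We also need a nearly quadratic lower bound for two parties who approximately solve a polynomially conditioned linear system. Related published bounds concern exact algebraic protocols [15], one-pass algorithms [16], or matrix–vector queries [17], so we prove the required statement in full. Its rectangle decomposition is inspired by [18], and the passage through a spectral sum also appears in [17].

## 2 Problem Formulation

Let $G=(V,E)$ have $n\ge2$ nodes and diameter $D$, and put $\lambda=\lceil\log_2n\rceil$. Node $i$ has a variable $x_i\in\mathbb R^q$. The self and edge measurements are

$$z_i=A_ix_i+v_i,\qquad z_e=B_{ij}x_i+B_{ji}x_j+v_e,\quad e=(i,j).$$

The noises are independent and have been whitened locally. A measurement and its matrices, which may be zero, are initially known only to the nodes involved. Stacking the measurements gives $z=Hx+v$. With $\Psi=H^TH$ and $\alpha=H^Tz$, the WLS estimate is $x^\star=\Psi^{-1}\alpha$, and its error covariance is $\Psi^{-1}$.

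**Assumption 1.** The graph $G$ is connected and planar, has degrees at most $\Delta$ (where $\Delta\ge2$), and is known to all nodes.

**Assumption 2.** Each measurement has at most $2q$ rows. The entries of $H$ and $z$ are integers of modulus at most $n^\nu$, and $\Psi\succeq n^{-\nu}I$.

In one round, a node may perform any computation and send $O(\log n)$ bits to each neighbour. The numbers $\Delta,q,\nu$ are fixed, and constants may depend on them. We write $X\lesssim Y$ for $X\le CY\lambda^C$ with $C$ constant.

**Definition 1.** $T^\star(G)$ is the least number of rounds of an algorithm for $G$, with shared randomness allowed, such that for every input satisfying Assumption 2 the local outputs $\hat x_i$ obey

$$\|\hat x-x^\star\|_\Psi\le\tfrac12\|x^\star\|_\Psi$$

with probability at least $2/3$. Here $\|x\|_\Psi^2=x^T\Psi x$.

**Remark 1.** Integer data and the weak accuracy requirement strengthen the lower bound. Our algorithm does not use integrality.

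Write $\partial S$ for the set of edges leaving $S\subset V$. A *hierarchy* is a rooted tree of node sets, called *clusters*, of depth at most $2\lambda$. Its root is $V$, its leaves are the singletons, and the children of a cluster partition it. Put $K_S=\sum_P|\partial P|$, summed over the children $P$ of $S$. For a leaf, put $K_S=|\partial S|$.

A hierarchy has two types of *demand*: a pair $L=(S,S)$ has size $k_L=K_S$, and a child–parent pair $L=(P,S)$ has size $k_L=|\partial P|$.

**Definition 2.** A *plan of cost $T$* consists of:

1. a hierarchy with all $K_S\le T$;
2. a probability distribution $\mu_S$ on $V$ for each cluster, with $\mu_{\{i\}}$ concentrated at $i$;
3. for each demand $L=(P,S)$ of either type, a random simple path $p_L$ of at most $T$ edges, whose endpoints have law $\mu_P\otimes\mu_S$, such that

$$\sum_Lk_L^2\Pr(e\in p_L)\le T\qquad\text{for all }e\in E.\tag{1}$$

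The least integer cost of a plan is $\tau(G)$.

Thus $\mu_S$ describes where a $K_S\times K_S$ matrix is stored, and (1) bounds the traffic needed to move such matrices.

## 3 Main Results

We first give the algorithm. We then develop the tools for the converse and prove the main theorem.

**Distributed Elimination Algorithm**

Fix a plan of cost $T=\tau(G)$. Let $B_S$ be the set of nodes of $S$ incident with $\partial S$. Let $F_S$ be the union of $B_P$ over the children $P$ of $S$, or $S$ itself for a leaf.

> **Algorithm 1.**
>
> **Initialization (depends only on $G$).** For each cluster $S$ and each $a\in F_S$, choose a walk $R_{S,a}$, so that any two walks of the same cluster meet. Block row $a$ of every matrix of $S$ is stored at the start of $R_{S,a}$, called its *home*. For each child $P$ and each $a\in B_P$, choose a path between the homes of $a$ in $P$ and in $S$.
>
> **Products.** To form $XY^T$, send row $a$ of both matrices along $R_{S,a}$. Compute block $(a,b)$ where $R_{S,a}$ meets $R_{S,b}$, and return it along $R_{S,a}$.
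>
> **Upward pass.** Leaf $\{i\}$ starts with $\Psi_{ii}$ and $\alpha_i$. The blocks $\Psi_{aj}$ of the edges at $a$ travel with row $a$. A cluster $S$ assembles $(\Phi,\phi)$ on $F_S$ from its children's outputs and the blocks of edges between its children. With $B=B_S$, $N=F_S\setminus B$ and $M=\Phi_{NN}^{-1}\Phi_{NB}$, it outputs $\Phi_{BB}-\Phi_{BN}M$ and $\phi_B-M^T\phi_N$.
>
> **Downward pass.** Given $x_B$ and $\Sigma_{BB}$, which are empty at the root, compute
> $$x_N=\Phi_{NN}^{-1}\phi_N-Mx_B,\quad \Sigma_{NB}=-M\Sigma_{BB},\quad \Sigma_{NN}=\Phi_{NN}^{-1}+M\Sigma_{BB}M^T.$$
> Send each child $P$ the part indexed by $B_P$.

**Theorem 1.** *Let Assumptions 1–2 hold, and fix any $q\ge1$ and $c>0$. The walks and paths can be chosen so that Algorithm 1 gives each node $i$ both $x_i^\star$ and $(\Psi^{-1})_{ii}$ to within $n^{-c}$, deterministically, in $O(\tau(G)\log^6n)$ rounds.*

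*Proof.* We first show that two independent copies of $p_{(S,S)}$ meet with probability at least $1/15$. Draw five independent nodes from $\mu_S$. Join each pair by an independent copy of $p_{(S,S)}$ conditioned on those endpoints. This defines a continuous map of the complete graph on five vertices into the plane. By van Kampen's theorem [19], the images of two disjoint edges meet, and hence share a node of $G$. There are 15 pairs of disjoint edges, and each pair is distributed as two independent copies.

Let $R_{S,a}$ pass through $2r+1$ independent samples of $\mu_S$, joined by conditioned copies of $p_{(S,S)}$. Its $r$ odd-numbered segments are independent. So two walks miss each other with probability at most $(14/15)^r$. For a suitable $r=O(\log n)$, all required meetings occur with high probability. Draw the paths between homes from $p_{(P,S)}$, conditioned on their endpoints.

All clusters of one depth work simultaneously. In a product, each walk of $S$ carries $O(K_S)$ numbers. Fix an edge and a segment index. The load is a sum of independent terms of size $O(T)$, and its mean is $O(T)$ by (1). By Chernoff's bound, all these loads are $O(T\log n)$ with high probability. The same holds for the paths between homes, each of which carries $O(|\partial P|)$ numbers. Fix one successful outcome.

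Packets on simple paths can be scheduled in time proportional to the maximum load plus the maximum length [20]. A product or transfer therefore takes $O(T\log^2n)$ steps of one number per edge. Transposition is the case $X=I$.

By induction, $\Phi$ is the Schur complement of $\Psi_{SS}$ onto $F_S$. Nodes of $S\setminus B_S$ have no neighbours outside $S$. The downward formulas are therefore block back-substitution and block inversion, and they give the corresponding parts of $x^\star$ and $\Psi^{-1}$.

The eigenvalues of $\Phi_{NN}$ lie in $[n^{-\nu},\Lambda]$, where $\Lambda=n^{O(1)}$ is an a priori bound on $\|\Psi\|$. Hence $O(\log n)$ factors of

$$\Phi_{NN}^{-1}=\Lambda^{-1}\prod_{j\ge0}\big(I+(I-\Phi_{NN}/\Lambda)^{2^j}\big)$$

give error at most $e^{-n}$. The whole computation has $O(\log^2n)$ successive products, and every exact intermediate quantity is polynomially bounded. Each product amplifies errors by at most $n^{O(1)}$, so numbers of $O(\log^3n)$ bits suffice. Sending one number takes $O(\log^2n)$ rounds, which gives the stated total. ∎

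**A Two-party Bound**

Notation in this part is local. Let $k$ be large, and set

$$\ell=\ln k,\qquad p=\lceil\ell^3\rceil,\qquad \rho=1-\ell^{17}/k,\qquad \kappa=k^2\ell^{-19}.$$

We write $|\mathcal A|$ for the Haar probability of $\mathcal A\subset U(m)$, where $k/2\le m\le k$. We use concentration of measure [21]: if a complex function $F$ on $U(m)$ is $\Lambda$-Lipschitz in the Frobenius norm, then

$$\Pr(|F-\mathbb EF|>t)\le4e^{-c_0mt^2/\Lambda^2}.\tag{2}$$

A *test at level* $\eta\ge\ell^{-65}$ is a set

$$\mathcal T=\{B\in U(m):|u^*B(QB)^iv|>\eta\},$$

where $u,v$ are unit vectors, $\|Q\|\le1$ and $0\le i<p$. The function $u^*B(QB)^iv$ is $p$-Lipschitz and has mean zero. So $|\mathcal T|\le4\varphi(\eta)^2$, where $\varphi(\eta)=\exp(-c_0k\eta^2/4p^2)$. Call $\mathcal B$ *spread* if $|\mathcal B\cap\mathcal T|\le\varphi(\eta)|\mathcal B|$ for every test at every level.

**Lemma 1.** *Let $|\mathcal A|,|\mathcal B|\ge e^{-\kappa}$, with $\mathcal B$ spread. Let $W=AB$, with $A$ and $B$ independent and uniform on $\mathcal A$ and $\mathcal B$. Then for $\|\Theta\|\le1$,*

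$$\big\|\mathbb E\,W(I-\rho\Theta W)^{-1}\big\|\le\ell^{-61}.$$

*Proof.* Fix unit vectors $u,v$. We must bound $\sum_{d\ge1}\rho^{d-1}a_d$, where $a_d=\mathbb E\,u^*W(\Theta W)^{d-1}v$.

For $d\le p$, condition on $A$ and use the test with $Q=\Theta A$. This gives $|a_d|\le2\ell^{-65}$. The terms with $d>k\ell^{-15}$ total $O(ke^{-\ell^2})$.

Now let $p<d\le k\ell^{-15}$, and define the polynomial $F(Z)=\mathbb E_B\operatorname{tr}(ZB)^d$. We claim that

$$|F(A)|\le k^{-4}\ \text{ outside a set of Haar measure }e^{-2\kappa}.\tag{3}$$

Given (3), we have $|\mathbb E\operatorname{tr}(\Theta W)^d|\le k^{-3}$ for all unitary $\Theta$. The maximum principle extends this to all contractions. The derivative of $\mathbb E\operatorname{tr}((\Theta+tvu^*)W)^d$ at $t=0$ is $da_d$. Cauchy's estimate on $|t|=1/d$ then gives $|a_d|\le ek^{-3}$, and the lemma follows. We prove (3) in three steps.

*Step 1: $F$ is small in mean square.* The function $\operatorname{tr}X^d$ is a signed sum of the $d$ hook characters $\chi$ of degree $d$. Schur orthogonality gives

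$$\|F\|_2^2=\sum_\chi\mathbb E\,\chi(C)/\chi(I),\qquad C=BB'^*,$$

where $B'$ is an independent copy of $B$. The density of $C$ is at most $e^\kappa$. By (2), $|\operatorname{tr}C|\le m/100$ except with probability $e^{-ck^2}$.

Fix such a $C$, and let $O$ be Haar distributed. The representation $\chi$ has a unit highest-weight vector $\xi\in(\mathbb C^d)^{\otimes d}$, and

$$\chi(C)/\chi(I)=\mathbb E_O\langle\xi,(OCO^*)^{\otimes d}\xi\rangle.$$

The modulus of this is at most $\mathbb E\|C_d\|^d$, where $C_d$ is the leading $d\times d$ corner of $OCO^*$. For unit $u,v\in\mathbb C^d$, the function $u^*C_dv$ is 2-Lipschitz in $O$, and its mean has modulus at most $1/100$. Apply (2) to the at most $9^{4d}$ pairs from a $1/4$-net. This gives $\|C_d\|\le e^{-2}$ except with probability $e^{-ck}$. Hence $\|F\|_2^2\le2de^{-2d}$.

*Step 2: $F$ is small near typical points.* Let $D_{ab}F(Z)=\frac{d}{dt}F(Ze^{tE_{ab}})|_{t=0}$, where $E_{ab}$ is a matrix unit. On homogeneous polynomials of degree $d$, right translation is a sum of constituents of the $d$-th tensor power. So $D_{ab}$ has $L^2$ operator norm at most $d$. Taylor expansion gives

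$$\Big\|\sup_{\max|Y_{ab}|\le k^{-3}}|F(\,\cdot\,e^Y)|\Big\|_2\le\sum_j\frac{(k^{-3}m^2d)^j}{j!}\|F\|_2\le e\|F\|_2.$$

The supremum is therefore at most $e^{-d/2}$ on a set of measure at least $1/2$. Apply (2) to the distance from this set. Every $A$ outside a set of measure $e^{-2\kappa}$ has the form $A_0e^X$, where $A_0$ lies in the set, $X$ is skew-Hermitian, $\|X\|\le\pi$ and $\|X\|_F^2=O(k\ell^{-18})$.

Fix such an $A$ and put $h(t)=F(A_0e^{tX})$. Then $|h(t)|\le e^{-d/2}$ for $|t|\le k^{-3}/\pi$.

*Step 3: $h$ grows slowly.* Put $\epsilon=1/(100\ell)$. Let $P$ project onto the eigenvectors of $X$ whose eigenvalues exceed $\epsilon$ in modulus. Its rank is $O(k\ell^{-16})$. Fix $|t|=2$, and let

$$Z=A_0e^{tX},\qquad Q=e^{-2\epsilon}Z(I-P).$$

Then $\|Q\|\le1$ and $Z=e^{2\epsilon}Q+A_0Pe^{tX}P$. Use tests at level $\ell^{-4}$ on $1/4$-nets of the ranges of $P$ and $A_0P$. Except with probability $\exp(-ck\ell^{-14})$,

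$$\|PB(QB)^iA_0P\|\le2\ell^{-4}\qquad\text{for all }i<p.$$

On this event, expand $(ZB)^j$ for $j\le p$. A term containing the second summand of $Z$ exactly $r\ge1$ times has norm at most $e^{2\epsilon p}e^{2\pi r}(2\ell^{-4})^{r-1}$. Summing over all terms gives

$$\|(ZB)^j\|\le O(p)\,e^{2\epsilon p}\le e^{3\epsilon p}.$$

Thus $\|(ZB)^d\|\le e^{6\epsilon d}$. The exceptional event adds at most $\exp(2\pi d-ck\ell^{-14})\le1$ to the expected norm. So $|h|\le2ke^{6\epsilon d}$ on $|t|=2$.

In Hadamard's three-circles theorem for the radii $k^{-3}/\pi$, $1$ and $2$, the inner circle has weight at least $1/(5\ell)$. Therefore

$$|F(A)|=|h(1)|\le2k\,e^{6\epsilon d-d/(10\ell)}\le2k\,e^{-\ell^2/25}\le k^{-4}.\qquad∎$$

For $A,B\in U(k)$, put $U=AB$ and

$$\mathcal P=(I-\rho U)^{-1}+(I-\rho U^*)^{-1}-I\succeq0,\qquad \mathcal L=\tfrac1k\operatorname{tr}\mathcal P.$$

Under Haar measure, $\mathbb E\mathcal L=1$. The next lemma says that no large product set can noticeably lower this mean.

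**Lemma 2.** *For all measurable $\mathcal A,\mathcal B\subset U(k)$,*

$$\int_{\mathcal A\times\mathcal B}(\mathcal L-1+\ell^{-60})\ \ge\ -\exp(-k^2\ell^{-201}).$$

*Proof.* A *restriction of rank $r$* prescribes $B$ on an $r$-dimensional subspace $\mathcal V$ and $A$ on $B\mathcal V$. Under a restriction,

$$U=U_0+J_1A'B'J_0^*.$$

Here $U_0$ is a fixed partial isometry of rank $r$, and $A',B'$ are independent Haar elements of $U(k-r)$. The isometries $J_0$ and $J_1$ map onto the kernels of $U_0$ and $U_0^*$.

Let $\delta_r\in[0,1]$ be the supremum of $-\int_{\mathcal A\times\mathcal B}(\mathcal L-1+\ell^{-60})$ over all restrictions of rank $r$ and all $\mathcal A,\mathcal B\subset U(k-r)$. Take $r\le k\ell^{-61}$.

Suppose first that $\mathcal A,\mathcal B$ satisfy the hypotheses of Lemma 1. Put $R=(I-\rho U_0)^{-1}$, $W=A'B'$ and $\Theta=J_0^*RJ_1$. Then

$$(I-\rho U)^{-1}=R+\rho RJ_1W(I-\rho\Theta W)^{-1}J_0^*R.$$

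If $x=RJ_1y$, then $|x|^2=\rho^2|U_0x|^2+|y|^2$, so $\|\Theta\|\le1$. Moreover,

$$R+R^*-I=R^*(I-\rho^2U_0^*U_0)R=R(I-\rho^2U_0U_0^*)R^*.$$

The trace $t_0$ of this matrix therefore bounds both $\|J_0^*R\|_F^2$ and $\|RJ_1\|_F^2$. Each eigenvalue $\zeta$ of $U_0$ contributes $\operatorname{Re}\frac{1+\rho\zeta}{1-\rho\zeta}>0$ to $t_0$, and at least $k-r$ eigenvalues vanish. So $t_0\ge k-r$. Lemma 1 gives $k\,\mathbb E\mathcal L\ge t_0(1-2\ell^{-61})$ on $\mathcal A\times\mathcal B$, and the integral is nonnegative.

For general $\mathcal B$, repeatedly remove its intersection with a violated test. Stop when the remainder is spread or has measure below $e^{-\kappa}$. If step $j$ removes a fraction $f_j$ of the current set, then

$$f_j>\varphi(1),\qquad |\mathcal T_j|\le4\varphi(\ell^{-65})f_j,\qquad \sum_jf_j\le\kappa+1.$$

In particular the process ends. The remainder contributes at least $-e^{-\kappa}$ to the integral, whatever the measure of $\mathcal A$.

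Membership in a test is decided by at most $p$ successive products of $B'$ with vectors. Reveal these products, add further ones until the vectors span $p$ dimensions, and reveal $A'$ on the image. Given the answers, the law is that of a restriction of rank $r+p$, and a product set remains a product set. So the piece removed at step $j$ contributes at least $-|\mathcal T_j|\delta_{r+p}$. We obtain

$$\delta_r\le e^{-\kappa}+4(\kappa+1)\varphi(\ell^{-65})\,\delta_{r+p}.$$

The coefficient of $\delta_{r+p}$ is at most $\exp(-ck\ell^{-136})$. Iterating $\lfloor k\ell^{-61}/p\rfloor$ times proves the lemma. ∎

**Lemma 3.** *For all $J,s\ge1$, there is a two-party problem consisting of $J$ real $s\times s$ linear systems with the following properties. The coefficient rows are divided between Alice and Bob in a fixed way. The right-hand sides are public vectors of zeros and ones. The coefficients have modulus at most 1, and the inverse matrices have norm $O(s)$.*

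*Any randomized protocol after which Bob knows all solution entries to within $1/(3s)$, with failure probability at most $1/(3s)$, exchanges at least $cJs^2/\log^C(2s)$ bits.*

*Proof.* For bounded $s$, give Alice the equations $\pm\xi_a=1$. Bob must learn $Js$ arbitrary signs, which costs $\Omega(J)$ bits.

For large $s$, put $k=\lfloor s/4\rfloor$ and set any spare unknowns to zero. Each system has unknowns $x,w\in\mathbb C^k$. Alice holds $x-\rho Aw=e_1$ and Bob holds $w-Bx=0$, with all the matrices independent and Haar distributed. Then $x=(I-\rho U)^{-1}e_1$, so the solution determines

$$Y=2\operatorname{Re}x_1-1=\mathcal P_{11}.$$

Conjugation invariance and the identity $\mathbb E|\operatorname{tr}U^d|^2=\min(d,k)$ [21] give

$$\mathbb E[Y(\mathcal L-1)]=\operatorname{Var}\mathcal L=\frac2{k^2}\sum_{d\ge1}\rho^{2d}\min(d,k)\ge c\ell^{-34}.\tag{4}$$

We also have $\mathbb EY^4=O(1)$. Indeed, given the spectrum, $Y$ averages the eigenvalues of $\mathcal P$ with weights uniform on the simplex, so $\mathbb EY^4\le24\,\mathbb E\mathcal L^4$. By Heine's identity [21], $\mathbb Ee^{\mathcal L}$ is the $k\times k$ Toeplitz determinant with symbol $e^{P_\rho/k}$, where $P_\rho\le k$ is the Poisson kernel. Hadamard's inequality bounds this determinant by $(1+2/k)^k$.

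Fix the coins so that the failure probability over the random inputs is at most $1/(3s)$. For each system, let Bob announce with $O(\ell)$ bits his approximation $\hat Y\in[0,\ell^{18}]$ of $\min(Y,\ell^{18})$. The fourth moment bound gives $\|Y-\hat Y\|_2=O(\ell^{-18})$.

Suppose the resulting transcript $\Pi$ has at most $Jk^2\ell^{-262}$ bits. Since the systems are independent, one of them has mutual information $I(A,B;\Pi)\le k^2\ell^{-262}$. Given $\Pi$, its matrices $A,B$ are independent, with densities $f,g$.

Put $t=k^2\ell^{-201}/4$. Since $\mathbb E\log_+f(A)\le I(A,B;\Pi)+1$, the event $f(A)>e^t$ has probability $O(\ell^{-61})$. The same holds for $g$. Let $f',g'$ be the densities with values above $e^t$ replaced by zero. Apply Lemma 2 to their level sets and use $\mathcal L\ge0$:

$$\mathbb E[\mathcal L\mid\Pi]\ge(1-\ell^{-60})\|f'\|_1\|g'\|_1-e^{-2t}.$$

Since $\mathbb E\mathcal L=1$, it follows that $\mathbb E\,|\mathbb E[\mathcal L\mid\Pi]-1|=O(\ell^{-60})$. As $\hat Y$ is a function of $\Pi$, we get $\mathbb E[\hat Y(\mathcal L-1)]=O(\ell^{-42})$. Therefore

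$$\operatorname{Var}\mathcal L\le O(\ell^{-42})+O(\ell^{-18})\sqrt{\operatorname{Var}\mathcal L},$$

which contradicts (4). The $O(J\ell)$ announced bits are negligible. ∎

**From Two Parties to Measurement Networks**

Fix $f:V\to\mathbb R$ and $\beta>0$. Alice owns the nodes with $f\le-\beta$, and Bob owns those with $f\ge\beta$. For $e=(i,j)$, put $f_e=|f(i)-f(j)|$.

A *$g$-crossbar* consists of $g$ paths called *rows*, $g$ paths called *columns*, and a chosen common node, or *cell*, for each row and column. Paths may be single nodes, and cells are counted with multiplicity. The crossbar has *capacity $m$* for a player if $m$ of its rows each contain at least $m$ cells owned by that player.

A *$(J,s)$-wiring* consists of crossbars for each player and $J$ bundles of $s$ paths, called *wires*, subject to three conditions.

- The wires of a bundle join rows of one of Alice's crossbars to rows of one of Bob's.
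- At a player's crossbar, different wires use different rows, and the crossbar has capacity at least the number of these wires.
- Each node lies on at most $3\Delta$ wires and at most $2\Delta$ rows and columns. A crossbar used by both players counts twice.

**Lemma 4.** *Let $q\ge9\Delta$, and let $\nu$ exceed a suitable absolute constant $\nu_0$. Then $T^\star\ge D$. Moreover, put $\sigma=\beta/(C_1\lambda T^\star)$ for a suitable constant $C_1$. For large $n$, every $(J,s)$-wiring satisfies*

$$Js^2\lesssim\frac1\sigma\sum_{e:\,f_e>\sigma}f_e.\tag{5}$$

*Proof.* For the first claim, on each edge measure $n^2$ times the difference of the first components, with value zero. Let one end of a diameter measure its first component as $\pm1$. Measure all other components as zero. An estimate satisfying Definition 1 has the correct sign at every node, so $T^\star\ge D$.

*Encoding.* We encode the systems of Lemma 3, one per bundle, using two devices.

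- A *bus* on a path uses one component at each node. Edge measurements equate consecutive components.
- An *adder* uses an input and an output component at each node. Its first input is zero, and edge measurements equate each output with the next input. A self measurement states that the output equals the input plus a linear combination of buses at that node.

Each unknown is carried by buses on its wire and on the two rows that the wire joins. Self measurements equate these buses where they meet.

Consider a player's crossbar whose $m$ wires carry $\xi\in\mathbb R^m$. The player has at most $m$ equations $M_i\xi=b_i$ to impose. Choose $m$ rows, and in the $i$-th choose a set $C_i$ of $m$ columns whose cells the player owns. Choose a public $g\times m$ matrix $Q$ such that $Q$ and the inverses of its submatrices $Q_{C_i}$ have polynomial norm. A Gaussian matrix has this property with high probability.

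On column $j$, an adder accumulates $(Q\xi)_j$ from the row buses. Its final output is equated with a bus on that column. On the $i$-th chosen row, an adder combines the column buses in $C_i$ with coefficients $M_iQ_{C_i}^{-1}$. Its final output is measured as $b_i$.

This uses at most $3\cdot2\Delta+3\Delta\le q$ components per node. Unused components are measured as zero. Each player's private data occur only in self measurements at that player's nodes. Bob can recover $\xi$ from the values $Q_{C_1}\xi$ at his own nodes.

The system is consistent. It is also polynomially conditioned. Indeed, if $\|Hx\|\le\epsilon$, then every bus and adder is within $n^{O(1)}\epsilon$ of its intended function of $\xi$. The bound on the inverses in Lemma 3 then gives $\|x\|\le n^{O(1)}\epsilon$.

Multiply $H$ by a large power of $n$ and round its entries. Multiply $z$ by a still larger power. After undoing the scaling, the solution changes by an inverse power of $n$ as small as we wish.

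*Raising the accuracy.* Maintain an integer estimate $x$, initially zero. Run a $T^\star$-round algorithm on the data $z-Hx$, round its output, and add it to $x$. Accept the update only if its entries are polynomially bounded and $\|z-Hx\|$ does not increase. This test takes $O(D)$ rounds. All residuals satisfy Assumption 2 when $\nu_0$ is large enough.

The error in the $\Psi$-norm never increases. A successful run halves it, up to an additive $\|H\|\sqrt{qn}$, which is negligible at the scale of $z$. So $O(\log n)$ runs give the accuracy and success probability required by Lemma 3. They take $T'=O(\lambda T^\star)$ rounds. Choose $C_1$ so that $\sigma T'\le\beta/2$.

*Simulation.* After round $t$, Alice maintains the states of the nodes with $f<\beta-t\sigma$. Bob maintains those with $f>-\beta+t\sigma$. They can do so at $t=0$, and the two sets cover $V$ until time $T'$.

In round $t+1$, Alice lacks only the messages sent from $\{f\ge\beta-t\sigma\}$ to $\{f<\beta-(t+1)\sigma\}$. Bob supplies them. An edge is involved only if $f_e>\sigma$, and then in at most $f_e/\sigma$ rounds. The other direction is symmetric. At the end Bob knows the estimates at his own nodes, so Lemma 3 gives (5). ∎

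**Structure of Planar Networks**

Let $e(X,Y)$ count the edges between $X$ and $Y$, and put $e_S(Z)=e(Z,S\setminus Z)$. For $i\in S$, let $w_S(i)$ count the edges at $i$ that leave the child containing $i$. For a leaf, let it be the degree. Thus $w_S(S)=K_S$. Call $Z\subset S$ *light* if $w_S(Z)\le K_S/2$. Put $\gamma=12\lambda$.

**Lemma 5.** *There is a hierarchy in which every cluster $S$ is connected, has $K_S=O(D\lambda)$, and satisfies*

$$w_S(Z)\le\gamma\,e_S(Z)\qquad\text{for all light }Z\subset S.\tag{6}$$

*Proof.* Split each non-singleton cluster $S$ into parts $P$ of size at most $|S|/2$, so as to minimize $\sum_P(\lambda+\log_2|P|)\,|\partial P|$.

Suppose $Z\subset P$ has $|Z|\le|P|/2$. Splitting $Z$ from $P$ cannot lower this sum, so $e(Z,V\setminus P)\le4\lambda e_P(Z)$. This inequality therefore holds in every cluster, trivially so at the root.

Now let $Z\subset S$ have $|Z|\le|S|/2$. Remove $Z$ from all parts and make it a new part. The sum changes by at most

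$$-\lambda w_S(Z)+2\lambda e_S(Z)+2\lambda|\partial Z|.$$

Since $|\partial Z|\le(1+4\lambda)e_S(Z)$, minimality gives $w_S(Z)\le\gamma e_S(Z)$. One side of any cut has at most $|S|/2$ nodes, and this proves (6). If $S$ were disconnected, each component would have positive weight, contradicting (6).

By the planar separator lemma [22], removing at most $2D+1$ nodes leaves two mutually nonadjacent sets, each of weight at most $2K_S/3$. Apply (6) to the cuts that they induce in $S$. This gives $K_S\le3\gamma\Delta(2D+1)$. ∎

**Lemma 6.** *Each cluster $S$ of this hierarchy contains a $g_S$-crossbar with $K_S\le100\gamma\Delta g_S$. Each node lies on at most $\Delta/2$ rows and $\Delta/2$ columns.*

*Each row has a designated node, its port, with the following property. Let $\pi_S(i)$ count the ports at $i$. Any supplies and demands that sum to zero, and have modulus at most $(w_S(i)+\pi_S(i))/(2\gamma)$ at each $i$, can be routed within $S$ with edge loads at most 1.*

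*Proof.* By the max-flow min-cut theorem and (6), the routing property follows if $\pi_S(Z)\le\gamma e_S(Z)$ for every light $Z$.

Put $b=K_S/(10\gamma)$. If $b<8\Delta$, take $g_S=1$ and use a single node of positive weight.

Otherwise, choose a maximal connected light set $X\subset S$ with $e_S(X)\le b$. Single nodes qualify, so one exists. By (6), $w_S(X)\le K_S/10$. Adding a neighbouring node keeps the set light, so $e_S(X)>b-\Delta$. We claim that every light $Z\subset S\setminus X$ satisfies

$$e(X,Z)\le e\big(Z,S\setminus(X\cup Z)\big).\tag{7}$$

If not, some component $Z'$ of $Z$ also violates (7). Then $X\cup Z'$ is connected, has cut smaller than $b$, and has weight at most $0.6K_S$. By (6), one side of this cut has weight at most $K_S/10$. That side must be $X\cup Z'$, which contradicts maximality.

Contract $X$ to a point in the plane. In the cyclic order of its edges to $S\setminus X$, take four consecutive groups of $g_S=\lfloor(b-\Delta)/4\rfloor\ge b/10$ edges. Every cut of $S\setminus X$ has a light side. So (7) and Menger's theorem give $g_S$ edge-disjoint paths in $S\setminus X$ that join the first group to the third. These are the rows. The second and fourth groups give the columns in the same way.

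By the Jordan curve theorem, every row meets every column. Counting the edges to $X$, each path uses two edges at each of its nodes, which gives the bound $\Delta/2$. Take the ends in the first group as ports. For light $Z$, applying (7) to $Z\setminus X$ gives $\pi_S(Z)\le e_S(Z)$. ∎

**Optimality on Every Network**

**Theorem 2.** *Fix $\Delta$, $q\ge9\Delta$ and $\nu>\nu_0$. There is a constant $C$ such that every network satisfying Assumption 1 has*

$$\frac{\tau(G)}{C\log^Cn}\ \le\ T^\star(G)\ \le\ C\,\tau(G)\log^6n.$$

*Proof.* The upper bound follows from Theorem 1. Indeed, $\alpha$ is integral, so either $\|x^\star\|_\Psi\ge n^{-O(1)}$, or $\alpha=0$ and the output is exactly zero.

For the lower bound we may take $n$ large. Use the hierarchy and crossbars of Lemmas 5–6, and fix an integer $T\ge D$. For a demand $L=(P,S)$, let $\Omega_L$ be the set of pairs consisting of a cell of $P$ and a cell of $S$.

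A *strategy* selects at least $19/20$ of each $\Omega_L$. It joins each selected pair by a simple path of at most $T$ edges, carrying load $k_L^2/|\Omega_L|$. By the minimax theorem, one of the following holds.

- **(A)** Some random strategy has expected load at most $T$ on every edge.
- **(B)** For some probability vector $y$ on $E$, every strategy has $y$-weighted load greater than $T$.

We show that (A) implies $\tau(G)=O(T+D\lambda)$ and that (B) implies $T\lesssim T^\star$. Choosing $T$ just above the latter bound, and using $D\le T^\star$, proves the theorem.

*Case (A).* Let $a_L(u,v)$ be the probability that $(u,v)$ is selected. Call a cell $u$ of $S$ *good* if the average of $a_{(S,S)}(u,\cdot)$ is at least $3/4$. At least $4/5$ of the cells are good. Let $\mu_S$ be the law of a uniformly chosen good cell.

To join good cells $u$ and $u'$, choose an intermediate cell $v$ with probability proportional to $\min\{a_{(S,S)}(u,v),a_{(S,S)}(u',v)\}$. This minimum has average at least $1/2$. Concatenate the strategy's random paths for the two pairs, each conditioned on its pair being selected. This routes the demand $(S,S)$ with length at most $2T$, and multiplies its expected loads by at most a constant.

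For a child demand $(P,S)$, selected pairs with both cells good have mass at least $1-\frac1{20}-\frac25>\frac12$. Draw such a pair together with its path. The endpoint laws are at most $2\mu_P$ and $2\mu_S$. Connect the endpoints to independent samples of $\mu_P$ and $\mu_S$, using the routes just constructed.

Since $|\partial P|\le K_P$ and $\sum_P|\partial P|^2\le K_S^2$, the loads again grow by at most a constant factor. Shortening walks to simple paths gives a plan of cost $O(T+D\lambda)$.

*Case (B): separating the players.* Let $d(u,v)\le1$ be the least $y$-weight of a path of at most $T$ edges from $u$ to $v$. Let $\theta_L$ be the least number such that $d\le\theta_L$ on at least $19/20$ of $\Omega_L$. Then $\sum_Lk_L^2\theta_L>T$, and $d\ge\theta_L$ on more than $1/20$ of $\Omega_L$.

Demands with $\theta_L$ below a suitable inverse power of $n$ contribute less than $1/2$ to this sum. Sort the others by type, by depth, and by the dyadic ranges of $k_L$ and $\theta_L$. There are $O(\lambda^3)$ classes. So one class, consisting of $J_0$ demands with $k\le k_L<2k$ and $\theta\le\theta_L<2\theta$, satisfies

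$$T\lesssim J_0k^2\theta.\tag{8}$$

Give edge $e$ the length $1/T+y_e/\theta$. Pairs with $d\ge\theta$ are at distance at least 1 in the resulting metric. Every $n$-point metric has a random partition into parts of diameter at most $1/2$ such that each given ball of radius $\beta=c/\lambda$ lies in a single part with probability at least $3/4$ [23].

Give the parts independent random signs. Let $f(i)$ be the distance from $i$ to the complement of its part, multiplied by that part's sign. Then

$$f_e\le2/T+2y_e/\theta.\tag{9}$$

If $d(u,v)\ge\theta$, then with probability at least $1/8$ Alice owns $u$ and Bob owns $v$. Put $\delta=1/320$. By averaging, we can fix $f$ so that at least $\delta J_0$ demands $(P,S)$ of the class have the following property: Alice owns at least a fraction $\delta$ of the cells of $P$, and Bob owns at least a fraction $\delta$ of the cells of $S$. Keep only these demands. Their $g$-crossbars have capacity $\lceil\delta g/2\rceil$ for the respective players.

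*Case (B): laying the wires.* Put $\Gamma=200\gamma^2\Delta/\delta$ and $s=\max\{1,\lfloor k/\Gamma\rfloor\}$. By Lemma 6, every cluster satisfies

$$\frac{K_S}{\Gamma g_S}\le\frac{\delta}{2\gamma}.\tag{10}$$

If the demands have type $(S,S)$, use $s$ ports of each crossbar as single-node wires.

Otherwise, fix a parent $S$ with $J_S$ retained children, and put $\eta=\min\{s,k/\Gamma\}$. Inside each retained child $P$, send $\eta$ units uniformly from its ports to the inner ends of the edges of $\partial P$. Inside $S$, send all this flow on, uniformly, to the ports of $S$. By (10) and Lemma 6, each of the two stages can be routed with edge loads at most 1.

Regard the result as one flow, with capacity $s$ at each child's source, 1 at each port, and 2 on each edge. There is then an integral flow of value $\lceil J_S\eta\rceil\le\lceil K_S/\Gamma\rceil$. Decompose it into wires.

If $k\ge\Gamma$, every retained child receives $s$ wires. If $k<\Gamma$, then $s=1$ and at least $J_S/\Gamma$ children receive one. By (10), the crossbar capacities are respected. Clusters of equal depth are disjoint, so the bounds on paths through a node also hold: at most $2\Delta$ wires use an edge at the node, and at most $\Delta$ consist of the node alone.

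For either type we obtain a $(J,s)$-wiring with $J\ge\delta J_0/\Gamma$ and $s\ge k/(2\Gamma)$.

Let $\sigma$ be as in Lemma 4, so that $1/\sigma\lesssim T^\star$. If $T<4/\sigma$, we are done. Otherwise, (9) shows that $f_e>\sigma$ implies $f_e\le4y_e/\theta$. Combining (8) and (5) gives

$$T\lesssim Js^2\theta\lesssim\frac\theta\sigma\sum_e\frac{4y_e}\theta=\frac4\sigma\lesssim T^\star.\qquad∎$$

**Remark 2.** Under the assumptions of Theorem 2, a randomized estimate with relative error $1/2$ costs as many rounds, up to polylogarithmic factors, as a deterministic high-accuracy computation of all estimates and local error covariances. The exponent $C$ given by our proof is a few hundred, and we have not tried to reduce it.

## 4 Example

Let $k$ be a power of two, and take $\Delta=4$ and $q\ge36$. We compare two planar networks. Both have $\Theta(k^3)$ nodes, diameter $D=\Theta(k)$ and treewidth $\Theta(k)$.

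The first is a $k\times k$ grid with one corner joined to the root of a complete binary tree with $k^3$ leaves. Separate the grid from the tree, and place the top cluster at the tree's root. Divide the grid recursively into quadrants, with $\mu_S$ uniform on each square. A square of side $r$ has $K_S=O(r)$, and routing along rows and then columns gives load $O(r)$. Divide each subtree into its root and two subtrees, and place it at its root. This plan has cost $O(k)$, so

$$D\le T^\star\lesssim D.$$

The second is a grid with $k$ rows and $k^2$ columns, together with a complete binary tree whose leaves are joined in order to the top row. Use as clusters the subtrees with the columns beneath them, each placed at the root of its subtree. Split the single-column clusters into singletons. All $K_S$ are $O(k)$, so $\tau=O(k^2)$.

For the converse, let $f$ increase linearly from $-2$ to $2$ across the columns, and take $\beta=1$. Give each tree node the value of its leftmost column. The two end squares and the $k$ rows form a $(1,k)$-wiring. If $\lambda T^\star\le ck^2$, then only tree edges have $f_e>\sigma$, and their $f_e$ sum to $O(\lambda)$. Lemma 4 then gives $k^2\lesssim T^\star$, which holds trivially in the other case. Therefore

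$$D^2\lesssim T^\star\lesssim D^2.$$

With scalar relative measurements, $Dn^{o(1)}=D^{1+o(1)}$ rounds suffice on both networks [6].

## 5 Conclusion

We have determined, up to polylogarithmic factors, the round complexity of polynomially conditioned WLS estimation on every known planar network of bounded degree Δ, for every fixed dimension $q\ge9\Delta$. A suitably placed form of nested dissection attains it. In this sense, the optimality of the algorithm of [1, 2] on trees has a counterpart on loopy planar networks.

The lower bound is not proved for $2\le q<9\Delta$. We do not claim that an optimal plan can be found in polynomial time, or that nodes need only constant memory. Planarity is used in both directions, to force routes to cross in Theorem 1 and to supply crossbars in Lemma 6, so general networks will need further ideas.
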